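# On the Connectedness of Invex Sublevel Sets: A Proof by Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

An invex function has no stationary points other than its global minimizers, but its sublevel sets can still be disconnected. Thoma, Shen and He used the topological mountain pass theorem to show that this cannot happen if the function is continuously differentiable and increasing at infinity. In this note, we give a short, self-contained proof of their theorem under the same assumptions. We define a gradient step with an explicit, continuous step size and apply it repeatedly to one line segment. The argument needs only the extreme, intermediate and mean value theorems.

## 1 Introduction

The sublevel sets $\{x : f(x)\le c\}$ record whether an objective has one valley or several. For convex functions they are connected, because the segment between two points of a sublevel set stays inside it.

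For *invex* functions, whose stationary points are all global minimizers, the segment may leave the sublevel set, and connectedness can fail. Thoma, Shen and He [2026, Theorem 2] proved that it does hold for $\mathcal C^1$ invex functions that are increasing at infinity. They construct a barrier between two hypothetical pieces of a sublevel set. The main step, which derives a non-optimal stationary point from this barrier, is supplied by the mountain pass theorem of Katriel [1994].

In this note, we prove the theorem directly by running gradient descent on the segment. A continuous descent map cannot tear the segment, so every iterated image must cross the barrier. On the other hand, at or above the height of the barrier, each step lowers $f$ by at least a fixed amount. These two facts are incompatible. The proof uses no minimax value, no limit of paths or sets, and no differential equation.

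**Related Work.** Pucci and Serrin [1984] and Silva and Teixeira [1998] obtained earlier connectedness results from mountain pass theorems. Boumal, Criscitiello and Rebjock [2026] study the minimizers of smooth Polyak-Łojasiewicz functions through the gradient flow.

There are two classical routes to the mountain pass step. The first goes back to Courant [1950], whose theorem Katriel extended to topological spaces; see Struwe [2008, Section II.1] and Jabri [2003, Chapters 5–6]. It minimizes $\max f$ over compact connected sets, builds an optimal set as a limit, shows that this limit is connected, and then lowers it by a cut-off gradient step. The second, due to Ambrosetti and Rabinowitz [1973], combines a minimax over paths with a deformation lemma. For $\mathcal C^1$ functions, that lemma is proved by constructing and integrating a locally Lipschitz pseudo-gradient field. The idea of pushing a path below a barrier comes from these works.

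Closest to our argument is that of Barutello and Terracini [2007], who follow the points of one fixed path along a gradient flow and bound the time they spend above a given level. They assume $f\in\mathcal C^2$. Truong [2019] constructs gradient steps with a continuous step size when $\nabla f$ is locally Lipschitz. Using compactness to obtain a uniform decrease is standard in the analysis of descent methods [Zangwill, 1969]. Our contribution is the step size formula in Lemma 1, which needs only continuity of $\nabla f$, and the observation that iterating this one map proves the whole theorem.

## 2 Connected Sublevel Sets via Gradient Descent

We write $L_c^-=\{x\in\mathbb R^n : f(x)\le c\}$. For a non-empty closed set $A$, the Euclidean distance $d(x,A)$ is continuous in $x$ and vanishes exactly on $A$.

**Definition 2.1** (Invexity, cf. Hanson [1981]). A differentiable function $f:\mathbb R^n\to\mathbb R$ is *invex* if $\nabla f(x)=0$ implies that $x$ is a global minimizer.

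A further assumption is needed. As Thoma, Shen and He observe, the invex function $(y^2-1)^2/(1+e^{-x})$ attains its minimum exactly on the two lines $y=\pm1$.

**Definition 2.2** (Increasing at Infinity). A function $f:\mathbb R^n\to\mathbb R$ is *increasing at infinity* if, for every $z\in\mathbb R^n$, we have $f>f(z)$ outside some compact set.

For continuous $f$, this says exactly that $L^-_{f(z)}$ is compact for every $z$.

Our only tool is a gradient step that depends continuously on its starting point. We collect the pairs of a point and a step size that we wish to avoid, and take the distance to this set as the step size.

**Lemma 1** (Continuous Descent Map). *Let $f\in\mathcal C^1(\mathbb R^n)$, and let $L\subseteq\mathbb R^n$ be a non-empty closed set containing all stationary points of $f$. Then there is a continuous map $T:\mathbb R^n\to\mathbb R^n$ with $T(x)=x$ for $x\in L$ and $f(T(x))<f(x)$ for $x\notin L$.*

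*Proof.* The set
$$
Z=\bigl\{(x,t)\in\mathbb R^n\times\mathbb R \;:\; x\in L \ \text{ or }\ \langle\nabla f(x),\nabla f(x-t\nabla f(x))\rangle\le 0\bigr\}
$$
is non-empty and closed. Define the continuous maps
$$
h(x)=d\bigl((x,0),Z\bigr),\qquad T(x)=x-h(x)\nabla f(x).
$$
If $x\in L$, then $h(x)=0$ and $T(x)=x$. If $x\notin L$, then $\|\nabla f(x)\|^2>0$, so $(x,0)\notin Z$ and $h(x)>0$. For $0\le t<h(x)$ we have $(x,t)\notin Z$, and hence
$$
\frac{d}{dt}f(x-t\nabla f(x))=-\langle\nabla f(x),\nabla f(x-t\nabla f(x))\rangle<0 .
$$
The mean value theorem gives $f(T(x))<f(x)$. ∎

We can now prove the theorem. As in the original proof, we start by placing a barrier between two pieces of the sublevel set. We then iterate $T$ on a segment that crosses it.

**Theorem 1** (Thoma, Shen and He [2026]). *Let $f\in\mathcal C^1(\mathbb R^n)$ be invex and increasing at infinity. Then $L_c^-$ is connected for every $c\in\mathbb R$. In particular, the global minimizers of $f$ form a connected set.*

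*Proof.* Suppose that the closed set $L_c^-$ is the union of two disjoint, non-empty, closed sets $A$ and $B$. Fix $x_0\in A$ and $x_1\in B$.

First, we find the barrier. The set $S=\{x : d(x,A)=d(x,B)\}$ is closed and disjoint from $L_c^-$. The function $d(\cdot,A)-d(\cdot,B)$ is negative at $x_0$ and positive at $x_1$, so every path from $x_0$ to $x_1$ meets $S$. Pick $z\in S$. Minimizing $f$ over the compact set $S\cap L^-_{f(z)}$ shows that $p=\min_S f$ exists. Thus $p>c$, and
$$
\text{every path from $x_0$ to $x_1$ contains a point where } f\ge p. \tag{1}
$$

Second, we descend. Since $L_c^-$ is non-empty, it contains all global minimizers and hence, by invexity, all stationary points. Let $T$ be the map of Lemma 1 for $L=L_c^-$, and let $M$ be the maximum of $f$ on the segment $[x_0,x_1]$. The set $K=\{x : p\le f(x)\le M\}$ is compact because $M$ is a value of $f$. It is non-empty by (1) and disjoint from $L_c^-$. Therefore
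$$
\delta=\min_{x\in K}\bigl(f(x)-f(T(x))\bigr)>0 .
$$

Choose an integer $k>(M-p)/\delta$. The iterate $T^k$ is continuous and fixes $x_0$ and $x_1$, so it maps the segment to a path from $x_0$ to $x_1$. By (1), some $x\in[x_0,x_1]$ satisfies $f(T^k(x))\ge p$. Since $T$ never increases $f$, the points $x,T(x),\dots,T^k(x)$ all lie in $K$. Each of the $k$ steps thus lowers $f$ by at least $\delta$, and
$$
p\le f(T^k(x))\le M-k\delta<p,
$$
a contradiction. Hence $L_c^-$ is connected. Taking $c=\min f$ gives the last claim. ∎

We close with two by-products of the argument, neither of which is used above.

**Remark 1** (Mountain Pass Theorem). The proof also yields the form of Katriel's theorem quoted by Thoma, Shen and He [2026, Theorem 1]. Let $f\in\mathcal C^1(\mathbb R^n)$ be increasing at infinity. Let $x_0,x_1$ lie in different components of $\mathbb R^n\setminus S$, and assume
$$
c:=\max\{f(x_0),f(x_1)\}<p:=\inf_S f .
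$$
Then (1) holds. If $L_c^-$ contained every stationary point, the second part of the proof would give a contradiction. Hence $f$ has a stationary point with value greater than $c$.

**Remark 2** (Open Domains). Some objectives, such as that of the linear quadratic regulator, are defined only on a connected open set $\Omega\subseteq\mathbb R^n$. Theorem 1 remains true for invex $f\in\mathcal C^1(\Omega)$ if $\{x\in\Omega : f(x)\le f(z)\}$ is compact for every $z\in\Omega$. In Lemma 1, let $Z$ be the complement in $\mathbb R^n\times\mathbb R$ of the open set
$$
\bigl\{(x,t) : x\in\Omega\setminus L_c^-,\ \ x-t\nabla f(x)\in\Omega,\ \ \langle\nabla f(x),\nabla f(x-t\nabla f(x))\rangle>0\bigr\},
$$
and use $h(x)=\tfrac12 d((x,0),Z)$, so that $T$ maps $\Omega$ into itself. In the proof of Theorem 1, take $A,B$ closed relative to $\Omega$, replace $S$ by $S\cap\Omega$, and replace the segment by any path in $\Omega$ from $x_0$ to $x_1$. The rest is unchanged.

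## 3 Conclusion

We proved the theorem of Thoma, Shen and He at full strength using only elementary calculus. One argument covers all levels, including the minimum, and requires neither coercivity nor a Lipschitz gradient. Each assumption has a clear role: continuity of $\nabla f$ provides a continuous descent map, invexity makes the descent strict outside the sublevel set, and growth at infinity makes the gaps $p-c$ and $\delta$ positive.

## References

A. Ambrosetti and P. H. Rabinowitz. Dual variational methods in critical point theory and applications. *Journal of Functional Analysis*, 14:349–381, 1973.

V. Barutello and S. Terracini. A bisection algorithm for the numerical mountain pass. *Nonlinear Differential Equations and Applications*, 14, 2007. arXiv:math/0410284.

N. Boumal, C. Criscitiello, and Q. Rebjock. Smooth, globally Polyak-Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.

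R. Courant. *Dirichlet's Principle, Conformal Mapping, and Minimal Surfaces*. Interscience, 1950.

M. A. Hanson. On sufficiency of the Kuhn-Tucker conditions. *Journal of Mathematical Analysis and Applications*, 80(2):545–550, 1981.

Y. Jabri. *The Mountain Pass Theorem: Variants, Generalizations and Some Applications*. Cambridge University Press, 2003.

G. Katriel. Mountain pass theorems and global homeomorphism theorems. *Annales de l'Institut Henri Poincaré C, Analyse non linéaire*, 11(2):189–209, 1994.

P. Pucci and J. Serrin. Extensions of the mountain pass theorem. *Journal of Functional Analysis*, 59(2):185–210, 1984.

E. A. B. Silva and M. A. Teixeira. A version of Rolle's theorem and applications. *Boletim da Sociedade Brasileira de Matemática*, 29:301–327, 1998.

M. Struwe. *Variational Methods*. Springer, 4th edition, 2008.

V. Thoma, Z. Shen, and N. He. On the connectedness of sublevel sets in invex optimization. arXiv:2604.12045, 2026.

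T. T. Truong. Convergence to minima for the continuous version of backtracking gradient descent. arXiv:1911.04221, 2019.

W. I. Zangwill. *Nonlinear Programming: A Unified Approach*. Prentice-Hall, 1969.
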